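# How far the marginal likelihood can miss the learning curve of wide Bayesian ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The marginal-likelihood PAC-Bayes bound of Valle-Pérez and Louis has the correct learning-curve exponent provided that the posterior is never almost sure of a wrong label. We study what happens without this proviso, for exact Bayesian inference with the 0–1 likelihood in infinitely wide, fully connected ReLU networks with inputs on a sphere.

First, the exponent can be wrong. For every $d\ge2$ and $\alpha\in(0,1)$ we construct a noiseless distribution with bounded density on $\mathbb S^d$ on which the error after $m$ examples is $m^{-\alpha}$ up to logarithms, while the bound is at least $m^{-\alpha+\alpha^3/(21d)}$.

Second, it cannot be wrong by much. Suppose the inputs have intrinsic dimension $d$, in the sense of a mass condition and a covering condition. Then for arbitrary labels and all large $m$, the expected error is at least $B^{1+3/(2d)}$ up to a logarithmic factor, where $B$ is the expected negative log marginal likelihood per example.

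Third, the power $1+3/(2d)$ is optimal for every integer $d$.

## 1 Introduction

The test error of a neural network often decays as a power of the training set size $m$, and a theory of generalization should predict the exponent. Valle-Pérez and Louis (2020) include this among their seven desiderata. They propose a PAC-Bayes bound whose leading term is the negative log marginal likelihood per example, and find that it follows measured learning curves across many architectures and datasets.

Their Theorem 6.4 offers an explanation: if the error is asymptotic to $bm^{-\alpha}$ with $0<\alpha<1$, the bound is optimal up to a constant. The theorem also assumes that the posterior probability of the wrong label is at most some $E<1$, for every training set and test example. This makes the logarithmic loss, which the marginal likelihood accumulates, comparable to the classification loss. It is not established for the model in their experiments, a neural network Gaussian process (NNGP) with a Heaviside link.

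Here we ask how large the gap between bound and error can be for that model, in the fully connected case. After fixing notation in Section 2 and reviewing earlier work in Section 3, we show in Section 4 that the gap can grow polynomially along a power-law learning curve. In Section 5 we prove a lower bound on the error that assumes nothing about the labels, and show that its exponent is optimal. For a fixed true exponent $\alpha\in(0,1)$, these results place the worst-case error in the predicted exponent between
$$\frac{\alpha^3}{21d}\qquad\text{and}\qquad\frac{3\alpha}{2d+3}$$
on regular data of integer dimension $d\ge2$. Proofs are in Appendix A.

## 2 Notation for the Bayesian learning problem

### 2.1 The prior

The prior $P$ is the law of a centred Gaussian process $f$ on $\mathbb S^D$ with kernel $K$. Throughout, we assume that its reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$ is the Sobolev space
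$$H^s(\mathbb S^D),\qquad s=(D+3)/2,$$
with an equivalent norm. This holds for the NNGP of a fully connected ReLU network with at least two hidden layers, or with one hidden layer and Gaussian biases (Bietti and Bach, 2021; Holzmüller and Schölpple, 2026).

### 2.2 The error and the bound

A sample $S=\{(x_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from a distribution $\mathcal D$ on $\mathbb S^D\times\{\pm1\}$. We say that $f$ *fits* $S$ if $y_if(x_i)>0$ for all $i$. Set
$$F(S)=-\ln P(f\text{ fits }S),\qquad Q_S=P(\,\cdot\mid f\text{ fits }S),\qquad \epsilon(f)=\mathcal D\big(yf(x)\le0\big).$$
The marginal-likelihood bound says that, with probability $1-\delta$ over $S$ and $1-\gamma$ over $f\sim Q_S$,
$$-\ln(1-\epsilon(f))<\frac{F(S)+\ln(m/\delta\gamma)}{m-1}.$$
We compare the two averages that appear in its optimality theorem:
$$\epsilon_m=\mathbf E_S\mathbf E_{f\sim Q_S}\,\epsilon(f),\qquad B_m=\mathbf E_SF(S)/m .$$
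Any nonnegative bound that fails with probability at most $\delta$ has mean at least $\epsilon_m-\delta$. A lower bound on $\epsilon_m$ therefore limits every possible improvement.

### 2.3 Assumptions on the data

**Definition 2.1.** Let $d>0$ and $A\ge1$. The distribution $\mathcal D$ is *$(d,A)$-regular* if, for all $0<t\le1$, its input marginal gives every ball of radius $t$ mass at most $At^d$, and its support is covered by $At^{-d}$ balls of radius $t$ centred in the support.

Every bounded density on a compact $d$-dimensional submanifold is regular. The labels may be noisy or arbitrarily irregular.

Some such assumption is needed. For two equally likely points with opposite labels, $\epsilon_m\le2^{-m}$, whereas $B_m\to\infty$ for each $m\ge2$ as the points approach each other.

## 3 Comparing existing results on tightness

**Targets drawn from the prior.** Haussler, Kearns and Schapire (1994) bound the error of posterior sampling from both sides by the information gained from a label. Their comparison averages over a target drawn from the prior, whereas our target is fixed.

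**Specific targets.** Castillo (2008) derives lower bounds on posterior contraction from Gaussian small-ball probabilities. These depend on how well $\mathcal H$ approximates a true latent function. We also use small balls, but need no such function. Jin, Banerjee and Montúfar (2022) compute both evidence and error for Gaussian process regression with power-law spectra. Paccolat, Spigler and Wyart (2021) give scaling arguments for support vector classification of simple boundaries.

**Negative results.** Livni and Moran (2020) show that PAC-Bayes bounds cannot establish the learnability of thresholds. Gastpar et al. (2024) prove that broad families of bounds cannot be uniformly tight. In these works the hard distributions depend on the sample size. Lotfi et al. (2022) explain that the marginal likelihood can misjudge generalization because it scores predictions made early in training. In our example it is polynomially larger than even the cumulative number of mistakes.

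We are not aware of an earlier comparison of the two exponents for the Heaviside NNGP that holds for every target.

## 4 A power-law learning curve that the bound gets wrong

**Theorem 4.1 (wrong exponent).** For every integer $d\ge2$ and every $\alpha\in(0,1)$ there is a noiseless distribution with bounded input density on $\mathbb S^d$, and there are constants $c,C>0$, such that for all large $m$
$$c\,m^{-\alpha}\le\epsilon_m\le C\,m^{-\alpha}\ln^2m,$$
while with probability at least $1-m^{-10}$
$$F(S)/m\ \ge\ m^{-\alpha+\alpha^3/(21d)}.$$

The proof is in Appendix A.6. The distribution does not depend on $m$. It contains many tiny *ladders*, each made of two close parallel rows of clusters with opposite labels. The prior is almost affine at small scales, so a ladder is learned from its four corners.

Next to each ladder is a rare *exception* that rules out the affine rule. Once the exception is sampled, every rung adds to $F$. By then the rungs have usually all been seen, so they cause almost no test error.

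If the posterior probability of the wrong label were bounded by $E<1$, the chain rule would give $mB_m\le C\sum_{t<m}\epsilon_t$. Theorem 4.1 shows that this inequality can fail by a power of $m$. It also leads to a wrong ranking of datasets.

**Corollary 4.2.** For every integer $d\ge2$ there are noiseless distributions $\mathcal D,\mathcal D'$ with bounded densities on $\mathbb S^d$ such that $\epsilon_m/\epsilon'_m\to0$ and $B_m/B'_m\to\infty$, both at polynomial rates.

## 5 A lower bound for arbitrary labels, and its optimality

### 5.1 The lower bound

**Theorem 5.1 (converse to the marginal-likelihood bound).** There are $c>0$ and $m_0$, depending only on $d$, $A$ and the prior, such that for every $(d,A)$-regular distribution and every $m\ge m_0$,
$$\frac{c\,B_m^{\,1+3/(2d)}}{\sqrt{\ln(2+1/B_m)}}\ \le\ \epsilon_m\ \le\ B_m .$$

The right-hand inequality is the usual PAC-Bayes bound in expectation. The left-hand one is new. It compares both quantities at the same sample size and needs no power law. The proof is in Appendix A.3. Taking logarithms gives the following.

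**Corollary 5.2.** If $\mathcal D$ is $(d,A)$-regular and $\epsilon_m=m^{-\alpha+o(1)}$, then $B_m/\epsilon_m\le m^{3\alpha/(2d+3)+o(1)}$. If also $B_m=m^{-\beta+o(1)}$, then
$$\beta\le\alpha\le\Big(1+\frac3{2d}\Big)\beta .$$

### 5.2 Optimality of the exponent

**Theorem 5.3.** Let $d\ge1$ be an integer and $D=d+1$. There are $A,c,C$ with the following property. For every $\beta\in(0,1]$ and every large $m$, some noiseless $(d,A)$-regular distribution satisfies
$$c\,m^{-\beta}\le B_m\le C\,m^{-\beta},\qquad \epsilon_m\le C\,B_m^{\,1+3/(2d)}\ln^2m .$$
The distribution depends on $m$ when $\beta<1$, and is fixed when $\beta=1$.

The proof is in Appendix A.5. Thus Theorem 5.1 is tight up to logarithms at every polynomial level of the bound.

## 6 Evaluating the marginal-likelihood bound against the desiderata

For the model of Section 2, the results bear on three of the desiderata of Valle-Pérez and Louis.

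- **D.1 (data complexity).** The bound can order two datasets incorrectly at every large sample size. By Corollary 5.2, two regular $d$-dimensional datasets with power laws are ordered correctly if their predicted exponents differ by a factor greater than $1+3/(2d)$.
- **D.2 (training set size).** For fixed $\alpha\in(0,1)$, the worst-case error in the predicted exponent on regular data is of order $1/d$.
- **D.5 (tightness).** On regular data the error tends to zero if and only if $B_m$ does. No valid bound has mean below $B_m^{1+3/(2d)}$, up to constants, a logarithm and its failure probability.

## 7 Discussion

### 7.1 Why the dimension controls the gap

The evidence responds to how hard the posterior presses against each constraint, which is measured by the density of $y_if(x_i)$ at zero. The error responds to how much mass crosses zero at a new input. A new input typically lies at distance $m^{-1/d}$ from the sample, so the network has an independent fluctuation of size $m^{-3/(2d)}$ there. This fluctuation turns density at zero into errors, and in high dimension it shrinks very slowly.

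### 7.2 Future work

We have not found the exact worst case among fixed distributions with a power law of exponent $\alpha<1$: Theorem 4.1 and Corollary 5.2 match only in their order in $d$. Our examples have gaps in their support, and we do not know what happens for uniform inputs. The constants depend on the ambient dimension, and we do not treat finite widths or gradient training.

## A Proofs

Constants $c,C$ may change between lines and never depend on $m$. Sampled inputs are almost surely distinct in all the arguments below. For the constructions we identify $\Omega=[0,1]^D$ with part of the sphere through a fixed smooth chart.

### A.1 Standard tools

For $h\in\mathcal H$, let $\hat h(f)$ be the associated Gaussian variable, which has prior variance $\|h\|^2$. We use four facts about centred Gaussian measures (Bogachev, 1998; Li and Shao, 2001).

- *Prékopa:* the measure of a translate of a convex set is log-concave in the translation.
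- *Anderson:* translating a symmetric convex set does not increase its measure.
- *Khatri–Šidák:* a symmetric convex set and a symmetric slab are nonnegatively correlated.
- *Cameron–Martin:* $P(E+h)=\int_Ee^{-\hat h-\|h\|^2/2}dP$. For symmetric $E$ this is at least $e^{-\|h\|^2/2}P(E)$.

**Bumps.** Let $\psi$ be smooth and supported in the open unit ball. For disjoint balls with centres $z_j$ and radii $t_j\le1$,
$$\Big\|\sum_jc_j\psi\big((\cdot-z_j)/t_j\big)\Big\|^2\le C_\psi\sum_jc_j^2t_j^{-3}.\tag{1}$$
The balls may lie in $\Omega$, or be balls of $\mathbb R^{D+1}$ centred on the sphere. Indeed, for integer $l$ the squared $H^l$ norm is at most $C\sum c_j^2t_j^{D-2l}$, and (1) follows by interpolation.

Fix such a bump $0\le\chi\le1$ that equals $1$ on the ball of radius $1/2$. Evaluating the functional $h\mapsto h(x)-\sum w_ih(x_i)$ on a rescaled $\chi$ gives
$$\operatorname{Var}_P\big(f(x)\mid f(x_1),\dots,f(x_n)\big)\ge ct^3\quad\text{if all }|x_i-x|\ge t,\ t\le1.\tag{2}$$

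**Modulus of continuity.** By Sobolev embedding, $\mathcal H\subset C^{1,1/2}$. So the coordinates of $\nabla f(x)-\nabla f(x')$ have prior variance at most $C|x-x'|$, and $f$ has $C^1$ paths.

Let $\xi$ be any random $C^1$ function on $\Omega$ whose gradient increments are sub-Gaussian with this variance. By a union bound, with probability $1-\tau$ all increments between neighbours in the grids of mesh $2^{-n}$ are at most $C2^{-n/2}\sqrt{n+\ln(2/\tau)}$. Summing along dyadic chains gives
$$|\nabla\xi(x)-\nabla\xi(x')|\le C\sqrt{t\ln(2/t\tau)}\quad\text{whenever }|x-x'|\le t\le1.\tag{3}$$

### A.2 Three lemmas about the posterior

For a nonempty sample $S$, define
$$\Psi(v)=P\big(y_if(x_i)>-v_i\ \forall i\big),\qquad a=\nabla\ln\Psi(0),\qquad \mu=\sum_ia_iy_iK(x_i,\cdot).$$
The Gram matrix is nonsingular by (2), so $a$ exists, and $a_i\ge0$. Prékopa's theorem gives
$$\ln\Psi(v)\le-F(S)+a\cdot v.\tag{4}$$

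**Lemma A.1.** Under $Q_S$, the variable $\hat h$ has mean $\langle\mu,h\rangle$ and is sub-Gaussian with variance parameter $\|h\|^2$. Moreover $\|\mu\|^2\le2F(S)$.

*Proof.* Put $v_i=y_ih(x_i)$, so that $a\cdot v=\langle\mu,h\rangle$. By Cameron–Martin and (4),
$$\mathbf E_{Q_S}e^{\hat h}=e^{\|h\|^2/2}\,\Psi(v)/\Psi(0)\le e^{\|h\|^2/2+\langle\mu,h\rangle}.$$
Applying this to all real multiples of $h$ proves the first claim. For $h=\mu$, Jensen's inequality and $\Psi\le1$ give $\|\mu\|^2\le\|\mu\|^2/2+F(S)$. ∎

The next lemma is the realizable PAC-Bayes argument (McAllester, 1998), with a prior learned from part of the data as in Ambroladze et al. (2006).

**Lemma A.2.** Fix $S'$, possibly empty, and form $S$ by adding $n$ i.i.d. examples from $\mathcal D'$. Let $\epsilon'$ denote error under $\mathcal D'$. Then for $f\sim Q_S$,
$$n\,\mathbf E\epsilon'(f)\le\mathbf EF(S)-F(S').$$

*Proof.* On functions that fit $S$, the density $dQ_S/dQ_{S'}$ equals $e^{F(S)-F(S')}$. A fixed $f$ fits the new examples with probability $(1-\epsilon'(f))^n$. Hence
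$$\mathbf E\big[e^{F(S')-F(S)}(1-\epsilon'(f))^{-n}\big]\le1.$$
Apply Jensen's inequality and $-\ln(1-t)\ge t$. ∎

**Lemma A.3.** Let $S'$ be nonempty, and let $E$ be a set of functions fitting $S'$ with $Q_{S'}(E)\ge1-\tau\ge1/2$. If $h\in\mathcal H$ and $f+h$ fits $S$ for all $f\in E$, then
$$F(S)-F(S')\le2\tau+6\|h\|\sqrt{F(S')}+\|h\|^2 .$$

*Proof.* By Cameron–Martin and Jensen,
$$e^{-F(S)}\ge P(E+h)\ge(1-\tau)\exp\big(-F(S')-\mathbf E_{Q_{S'}}[\hat h\mid E]-\|h\|^2/2\big).$$
By Lemma A.1 the conditional mean is at most $2\|h\|(\sqrt{2F(S')}+1)$. Finally, $F(S')\ge\ln2$. ∎

### A.3 Proof of Theorem 5.1

The inequality $\epsilon_m\le B_m$ is Lemma A.2 with $S'$ empty. For the converse, let $X$ be the input support. We start with a small-ball estimate, using Talagrand's chaining method (see Li and Shao, 2001).

**Lemma A.4.** For every $b>0$, $\ -\ln P(\sup_X|f|\le b)\le Cb^{-2d/3}$.

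*Proof.* Extend functions off the sphere radially, with a fixed smooth cutoff. Let $L_z$ be the affine Taylor polynomial of $f$ at $z$. For $n\ge0$ take a $2^{-n}$-net of $X$ with at most $A2^{nd}$ points. Give each net point $z$ a parent $z'$ in the previous net, within distance $2^{1-n}$. At level $0$ put $L_{z'}=0$.

At level $n$, the variable $2^{3n/2}(L_z-L_{z'})(z)$ and the coordinates of $2^{n/2}\nabla(L_z-L_{z'})$ have bounded variance, since $\mathcal H\subset C^{1,1/2}$. Fix $n_0\in\mathbb Z$. Require all these variables to have modulus at most $\theta_{n-n_0}$, where $\theta_l=2^{3l/2-|l|}$. Telescoping along parents then gives
$$\sup_X|f|\le C\sum_n2^{-3n/2}\theta_{n-n_0}\le C2^{-3n_0/2}.$$
Let $\zeta$ be standard normal. By Khatri–Šidák, the negative log probability of the requirements is at most
$$C2^{n_0d}\sum_{l\in\mathbb Z}2^{ld}\big(-\ln\Pr(|\zeta|\le c\theta_l)\big)\le C2^{n_0d}.$$
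Take the least $n_0$ for which the bound on $\sup_X|f|$ is at most $b$. ∎

Let $\rho_i$ be the distance from $x_i$ to the nearest other input, capped at $1$.

**Lemma A.5.** For every sample with inputs in $X$ and every $b>0$,
$$F\le Cb^{-2d/3}+3\sum_i\ln(1+a_ib),\qquad \sum_ia_i^2\rho_i^3\le CF.\tag{5}$$

*Proof.* Let $n_i=\max(1,\lceil a_ib\rceil)$ and $v_i=b/n_i$. The cube $[-b,b]^m$ is a union of $\prod n_i$ translates of $\prod[-v_i,v_i]$. Anderson's inequality and Lemma A.4 give
$$-\ln\Psi(v)\le Cb^{-2d/3}+\sum_i\ln n_i.$$
Combine this with (4) and $a_iv_i+\ln n_i\le3\ln(1+a_ib)$.

For the second claim, let $h$ be the sum of the bumps $\chi$ at $x_i$, with radii $\rho_i/2$ and heights $y_ia_i\rho_i^3$. Writing $\Sigma=\sum a_i^2\rho_i^3$, we have $\Sigma=\langle\mu,h\rangle\le C\sqrt{F\Sigma}$ by (1) and Lemma A.1. ∎

From now on put $r=m^{-1/d}$ and $\ln_+=\max(\ln,0)$. For $\Lambda\ge1$,
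$$\ln(1+\Lambda a_ir^{3/2})\le\ln\Lambda+a_i\rho_i^{3/2}+\tfrac32\ln_+(r/\rho_i).\tag{6}$$

**Lemma A.6.** We have $B_m\le C$ for $m\ge1$, and $\epsilon_m\le C^j\epsilon_{m+j}+2e^{-m}$ for $m,j\ge0$.

*Proof.* The case $m=0$ is trivial. Otherwise use (5) with $b=r^{3/2}$, then (6) with $\Lambda=1$, and Cauchy–Schwarz. This gives
$$F\le Cm+9\sum_i\ln_+(r/\rho_i).$$

Let $\rho_i^-$ be the distance from $x_i$ to $\{x_1,\dots,x_{i-1}\}$, and let $t\le1$. The points with $\rho_i<t$ and $\rho_i^-\ge2t$ are $2t$-separated. Their nearest neighbours are therefore distinct, and each has $\rho^-<t$. Thus $\#\{\rho_i<t\}\le2\,\#\{\rho_i^-<2t\}$. Integrating against $dt/t$ over $(0,r)$ yields
$$\sum_i\ln_+(r/\rho_i)\le2\sum_i\ln_+(2r/\rho_i^-).$$
Given the earlier inputs, each term $\ln_+(2r/\rho_i^-)$ exceeds $u$ with probability at most $2^dAe^{-du}$. Multiplying conditional exponential moments gives $\mathbf Ee^{cF}\le C^m$. Hence $B_m\le C$, and $\Pr(F>C_1m)\le e^{-m}$ for some $C_1$.

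Put $c_1=e^{-C_1-1}$ and draw $f\sim Q_S$. A fixed function with $1-\epsilon(f)\le c_1$ fits $S$ with probability at most $c_1^m$, and $dQ_S/dP\le e^F$. So
$$\Pr\big(1-\epsilon(f)\le c_1\big)\le e^{-m}+e^{C_1m}c_1^m=2e^{-m}.$$
Adding examples can only increase the posterior weight of functions that fit them. Therefore
$$\epsilon_{m+j}\ge\mathbf E\big[\epsilon(f)(1-\epsilon(f))^j\big]\ge c_1^j(\epsilon_m-2e^{-m}).\qquad∎$$

We now bound $a_1$ in terms of errors. The argument is a rigorous relative of the cavity method (Opper and Winther, 2000), in which we remove a whole neighbourhood of $x_1$.

**Step 1: errors on the neighbourhood.** Let $J=\{l:|x_l-x_1|<r\}$, and let $Q'$ be the posterior given the examples outside $J$. Put
$$q_l=Q'\big(y_lf(x_l)\le0\big),\qquad W=\sum_{l\in J}q_l.$$
Fix a possible index set $J$ of size $j$, and fix $l\in J$. The error $q_l$ for this set depends only on example $l$ and the $m-j$ outside examples, and its unconditional mean is $\epsilon_{m-j}$. For the set to occur, its other $j-1$ inputs must lie within $2r$ of $x_l$. This has conditional probability at most $(2^dA/m)^{j-1}$. Summing over sets and using Lemma A.6,
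$$\mathbf EW\le\sum_{j=1}^mj\,\frac{(2^dA)^{j-1}}{(j-1)!}\,\epsilon_{m-j}\le C(\epsilon_m+e^{-m}).$$
Let $\eta$ be the minimum of $1$ and this last bound. Define $\omega(q)=q\sqrt{2\ln(e/q)}$, which is increasing and concave on $[0,1]$.

**Step 2: the case $W\le1/2$.** Here $Q'$ gives probability at least $1/2$ to fitting $J$. So $a_1$ is at most twice the density at zero of $u=y_1f(x_1)$ under $Q'$.

The measure $Q'$ reweights only the values of $f$ at the outside inputs. Hence, by (2), $u=u_0+\sigma\zeta$ under $Q'$, where $\sigma\ge cr^{3/2}$ and $\zeta$ is standard normal and independent of $u_0$. With $\phi$ the normal density, the density of $u$ at zero is
$$\sigma^{-1}\mathbf E\phi(u_0/\sigma)=\sigma^{-1}\mathbf E[-\zeta\,;\,u\le0]\le\omega(q_1)/\sigma .$$
The last step optimizes Jensen's bound $\lambda\mathbf E[-\zeta\mid u\le0]\le\lambda^2/2+\ln(1/q_1)$ over $\lambda>0$. Since $q_1\le W$, concavity gives
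$$\mathbf E\big[\ln(1+\Lambda a_1r^{3/2})\,;\,W\le\tfrac12\big]\le C\Lambda\omega(\eta).$$

**Step 3: the case $W>1/2$.** This has probability at most $2\eta$. By (5) and exchangeability, $\mathbf Ea_1^2\rho_1^3\le CB_m$. Also $\Pr(\ln_+(r/\rho_1)>t)\le Ae^{-dt}$. Apply (6), using Cauchy–Schwarz on its middle term and splitting the last at $t=\frac23\ln\Lambda$:
$$\mathbf E\big[\ln(1+\Lambda a_1r^{3/2})\,;\,W>\tfrac12\big]\le C\big(\eta\ln\Lambda+\sqrt{\eta B_m}+\Lambda^{-2d/3}\big).$$

**Step 4: conclusion.** Take expectations in (5) with $b=\Lambda r^{3/2}$, and absorb the term $\sqrt{\eta B_m}$. For all $\Lambda\ge1$,
$$B_m\le C\big(\Lambda^{-2d/3}+\Lambda\omega(\eta)\big).$$
The choice $\Lambda=(\sqrt2/\omega(\eta))^{3/(2d+3)}$ gives $B_m^{1+3/(2d)}\le C\omega(\eta)$.

Since $B_m\ge(\ln2)/m$, this forces $\epsilon_m\ge e^{-m}$ for $m\ge m_0$. Thus $B_m^{1+3/(2d)}\le C\omega(\epsilon_m)$. Finally, $\omega(q)\le2\sqrt q$ implies $\ln(e/\epsilon_m)\le C\ln(2+1/B_m)$, which completes the proof. ∎

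### A.4 Local control of posterior samples

Let $N=\lceil s\rceil+1$. The *onion* consists of the spheres $|x|=\frac12+\frac l{4N}$ in $\mathbb R^D$, for $l=1,\dots,N$, with labels $y=(-1)^l$.

No nonzero polynomial $p$ of degree less than $s$ satisfies $yp\ge0$ on the onion. To see this, restrict $p$ to a ray from the origin. Its divided difference at the $N$ crossings is zero, and is a sum of terms of one sign. So $p$ vanishes at all $N$ crossings, and hence on the ray.

By compactness there are a finite subset $\mathcal G$ of the onion and $c_0\in(0,1/4)$ with the following property: every such $p$ satisfies $yp\le-c_0|p|$ throughout the $c_0$-neighbourhood of some point of $\mathcal G$. Here $|p|$ is a fixed norm on polynomials. Call $g$ *guarded* if $yg>0$ somewhere in each of these neighbourhoods.

For a ball with centre $z_j$ and radius $R_j$, *local coordinates* refer to the rescaling
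$$g_j(x)=R_j^{-3/2}f(z_j+R_jx),\qquad|x|\le1.$$
Inequality (1) has the same form in local coordinates.

**Lemma A.7.** Fix $m\ge2$, a sample $S$, and $n$ disjoint balls in $\Omega$ with radii at least $1/m$. There are numbers $M_j\ge1$, not depending on $f$, with
$$\sum_jM_j^2\le C\big(F(S)+n\ln m\big),$$
and an event $E$ with $Q_S(E)\ge1-m^{-10}$, on which the following holds. Whenever $g_j$ or $-g_j$ is guarded,
$$|\nabla g_j|\le M_j,\qquad|\nabla g_j(x)-\nabla g_j(x')|\le M_j\sqrt t\quad\text{for }|x-x'|\le t,\ t\ge1/m.\tag{7}$$

*Proof.* Write $f=\mu+\xi$. By Lemma A.1, (3) applies to $\xi$ with $\tau=m^{-10}$. Let $E$ be the resulting event. In local coordinates, $\xi$ minus its affine Taylor polynomial at $0$ is bounded by $C\sqrt{\ln m}$, and satisfies (7) with that constant.

Let $e_j$ be the top-order $H^s$ seminorm of $\mu$ on ball $j$, in Slobodeckij form if $s$ is fractional. It is invariant under our rescaling, and $\sum e_j^2\le C\|\mu\|^2\le CF(S)$. By the Bramble–Hilbert lemma, this seminorm controls the $H^s$ distance on the unit ball to polynomials of degree less than $s$ (Dupont and Scott, 1980). By Sobolev embedding, it also controls the $C^{1,1/2}$ distance.

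Thus $g_j=p+v$, where $p$ is such a polynomial, and $v$ is bounded by $M'=C(e_j+\sqrt{\ln m})$ and satisfies (7) with constant $M'$. If $g_j$ or $-g_j$ is guarded, then $c_0|p|\le M'$. Take $M_j=CM'$. ∎

### A.5 Proof of Theorem 5.3

Let $n=\lceil m^{(1-\beta)/d}\rceil$ and $k=n^d$. Take $k$ disjoint open balls of radius $R=1/(2n)$, centred on a grid in $[0,1]^d\times\{1/2\}$. Put a scaled onion in each, with its labels possibly all reversed. Give all the spheres equal mass, spread uniformly.

A ball of radius $t\le R$ has mass at most $C(t/R)^d/k$, and a ball of radius $t\ge R$ meets at most $C(t/R)^d$ onions. The support has covering numbers at most $Ct^{-d}$ in both ranges. So the distribution is $(d,A)$-regular, with $A$ independent of $m$.

**Evidence.** Let $\psi$ be a smooth bump equal to the label on the onion, and let $\psi_j$ be its signed copy in ball $j$. By (1), $h_0=2R^{3/2}\sum\psi_j$ has $\|h_0\|^2\le Ck$. Every function within $R^{3/2}$ of $h_0$ on the support fits every sample. Lemma A.4 and Cameron–Martin give $F(S)\le Ck$.

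With probability at least $1/2$, the inputs meet every onion. For such inputs, the $2^k$ choices of reversals give disjoint fitting events, so the average of $F$ over these choices is at least $k\ln2$. Fix a choice with $\mathbf EF\ge\frac12k\ln2$. Then $B_m\asymp k/m\asymp m^{-\beta}$. For $k=1$ either choice works.

**Error.** Let $S'$ be the first half of the sample, and let $\delta=C(k\ln m/m)^{1/d}$ with $C$ large. By a union bound over a net, with probability at least $1-m^{-10}$ the set $S'$ is $\delta$-dense, in local coordinates, on every sphere. Assume this and apply Lemma A.7 to $S'$. Every $f$ fitting $S'$ is guarded up to sign in each ball.

Let $f\in E$ fit $S'$, and let $x^*$ minimize $yg_j$ on one of the spheres. The gradient at $x^*$ is radial, and a sample point of the same sphere lies within $\delta$. By (7),
$$yg_j(x^*)\ge-CM_j(\delta^2+\delta^{3/2}).$$
So $f+h$ is correct on the whole support, where
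$$h=C(\delta R)^{3/2}\sum_jM_j\psi_j,\qquad\|h\|^2\le C\delta^3k\ln m.$$
Lemmas A.2 and A.3 give
$$\epsilon_m\le Cm^{-10}+C\frac km\,\delta^{3/2}\sqrt{\ln m}\le C(k/m)^{1+3/(2d)}\ln^2m.\qquad∎$$

### A.6 Proof of Theorem 4.1 and Corollary 4.2

**Construction.** Here $D=d$. Put $\kappa=\alpha/(20d)$. For each $T=2^j$ with $j\ge j_0$, where $j_0$ is a large constant, set
$$n=\lceil T^{1-\alpha}\rceil,\qquad k=\lfloor T^\kappa\rfloor,\qquad R=j^{-3}n^{-1/d}.$$
*Generation* $T$ consists of $n$ disjoint balls of radius $R$, called *patches*. They lie in a subcube of $\Omega$ of side $j^{-2}$, and the subcubes are disjoint.

Each patch contains the small balls listed below, called *clusters*. Centres are in local coordinates, with omitted coordinates equal to zero. Volumes are measured in $\Omega$.

| Cluster | Centre | Label | Volume |
|---|---|---|---|
| guard | each point of $\mathcal G$ | as in the onion | $1/T$ |
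| corner | $(lk^{-10},\pm k^{-12})$, $l\in\{0,k\}$ | $\pm1$ | $1/T$ |
| rung | $(lk^{-10},\pm k^{-12})$, $0<l<k$ | $\pm1$ | $1/(Tk)$ |
| exception | $(0,k^{-9})$ | $-1$ | $1/(Tk^{1+\alpha})$ |

Guards and corners are called *heavy*. In local coordinates, every cluster has radius at most $Cj^3T^{-\alpha/d}\le k^{-19}$, and centres are at least $2k^{-12}$ apart. Generation $T$ has total volume of order $T^{-\alpha}$. Let $\mathcal D$ be uniform on the union of all clusters. It is noiseless and has bounded density.

Fix a large $m$, and put $\bar k=m^\kappa$ and $L=C_2\ln m$ with $C_2$ large. Call a cluster *large* if its volume is at least $L/m$, and *small* otherwise. Let $r$ be the radius of a ball of volume $L/m$. By a union bound over a net, with probability at least $1-m^{-10}$,
$$\text{the first half of the sample is $r$-dense in every large cluster.}\tag{8}$$

**Step 1: an upper bound on $F$.** For each cluster that meets $S$, put $t=Rk^{-12}$. Require $f$ and its first derivatives at the centre to have modulus at most $t^{3/2}/(4d)$. Also require (3) for $f$, with $\tau=1/2$. For large $j_0$ these conditions imply $|f|<t^{3/2}$ on each such cluster.

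The conditions define a symmetric convex set. By Khatri–Šidák, its negative log probability is at most $C\sum\ln T$, summed over the clusters that meet $S$. Shift it by bumps of radius $t$ and height $yt^{3/2}$ at these clusters. Every shifted function fits $S$, so (1) and Cameron–Martin give $F(S)\le C\sum\ln T$. Hence
$$\mathbf EF(S)\le C\sum_{T\le m}T^{1-\alpha}k\ln T+C\sum_{T>m}mT^{-\alpha}\ln T\le Cm^{1-\alpha}\bar k\ln m.\tag{9}$$

**Step 2: the lower bound on $F$.** Take the last generation whose exceptions are large. Then $T=m^{1/(1+\kappa+\kappa\alpha)-o(1)}$. We claim that $F(S)>nk$ whenever (8) holds.

Suppose not, and apply Lemma A.7 to the patches of this generation. Since $\ln m\le k$, at least half of them have $M_i\le C\sqrt k$. Consider one of these patches, and let $f\in E$ fit $S$. Then $g_i$ is guarded, and $yg_i\ge-M_ik^{-19}$ at every cluster centre.

Compare the two corners with $l=0$. The mean value theorem gives a point between them with $\partial_2g_i\ge-M_ik^{-7}$. Comparing the upper one with the exception gives a point with $\partial_2g_i\le CM_ik^{-10}$. By (7), the gradient varies by at most $CM_ik^{-9/2}$ on $|x|\le2k^{-9}$. Therefore $|\partial_2g_i|\le CM_ik^{-9/2}$ on that ball.

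Comparing the upper and lower rows now shows that, at all $k+1$ upper centres,
$$|g_i|\le CM_ik^{-33/2}\le Ck^{-16}.$$
These centres are $k^{-10}$ apart. By (2), each value has prior standard deviation at least $ck^{-15}$ given all the others, including those in other patches. Conditioning on them in turn, the event that all these values are so small has prior probability at most $(C/k)^{nk/2}$.

The same event has posterior probability at least $1/2$. Thus $e^{-F(S)}\le2(C/k)^{nk/2}<e^{-nk}$, a contradiction.

The claim gives the stated lower bound on $F(S)/m$, because
$$\frac{1-\alpha+\kappa}{1+\kappa+\kappa\alpha}=1-\alpha+\frac{\kappa\alpha^2}{1+\kappa+\kappa\alpha}>1-\alpha+\frac{\alpha^3}{21d}.$$

**Step 3: the lower bound on the error.** Take a generation with $C_3m\le T<2C_3m$, where $C_3$ is so large that each patch contains no sample point with probability at least $1/2$. In such a patch, (2) shows that $g_i(0)$ has posterior density at most $C$.

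Apply Lemma A.7 to this generation. Suppose $f\in E$ is correct somewhere on every heavy cluster of patch $i$. Then $g_i$ is guarded and has a zero within $2k^{-12}$ of the origin, so $|g_i(0)|\le2M_ik^{-12}$. The expected number of patches in which $f$ is wrong on an entire heavy cluster is therefore at least
$$n/2-nm^{-10}-Ck^{-12}\,\mathbf E\sum_iM_i .$$
By Cauchy–Schwarz and (9), $\mathbf E\sum M_i\le Cn\sqrt{\bar k\ln m}$. Since $k\asymp\bar k$, the display is at least $n/3$. Each heavy cluster has mass at least $1/T$, so $\epsilon_m\ge cm^{-\alpha}$.

**Step 4: a protected set.** Call a patch *visible* if its heavy clusters are large. There are at most $Cm^{1-\alpha}$ visible patches. Call a visible patch *young* if its rungs are small, and call a young patch *spoiled* if $S$ meets its exception.

Let $V$ be the union of all large clusters and all rungs of unspoiled young patches. The rest of the support has three parts.

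- Invisible patches have mass at most $C(m/L)^{-\alpha}$.
- Small exceptions of visible patches have mass at most $CLm^{-\alpha}$.
- Rungs of spoiled patches have expected mass at most
$$C\sum_{Tk>m/L}T^{1-\alpha}\cdot\frac m{Tk^{1+\alpha}}\cdot\frac1T=Cm\sum_{Tk>m/L}(Tk)^{-1-\alpha}\le CL^{1+\alpha}m^{-\alpha}.$$

So $\mathbf E\,\mathcal D(V^c)\le Cm^{-\alpha}\ln^2m$, and it remains to bound the error on $V$.

Let $I$ index the points of the second half of $S$ that lie in $V$, and let $S'$ be the rest of $S$. The set $V$ depends only on sample points in small exceptions, and it never meets a small exception. Hence, given $I$ and $S'$, the removed examples are i.i.d. from $\mathcal D(\cdot\mid V)$.

The mass of the large clusters tends to one, so $|I|\ge m/4$ except with probability $e^{-cm}$. Assume this and (8). Both events are determined by $(I,S')$.

**Step 5: the error on $V$.** Apply Lemma A.7 to $S'$ and the visible patches. Let $f\in E$ fit $S'$, so that it is guarded in all of them. In each, $r/R\le\delta:=\bar k^{-20}\ln^4m$. We make two corrections, described in local coordinates.

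On a large cluster of patch $i$ we have $yg_i\ge-M_i\delta$. Add there a bump of radius $k^{-12}$ and height $2yM_i\delta$. By (1), these bumps contribute at most
$$CM_i^2\delta^2k^{37}\le CM_i^2\bar k^{-3}\ln^8m$$
per patch to the squared norm.

In an unspoiled young patch, the corners are large, and each rung centre lies between two corner centres with the same label. Linear interpolation and (7) give, on all rungs,
$$yg_i\ge-CM_i(k^{-27/2}+\delta)\ge-CM_ik^{-27/2}.$$
Also $yx_2\ge k^{-12}/2$ on the rungs and corners. So adding $CM_ik^{-3/2}x_2\chi(4x)$ makes every rung correct. The only cluster on which this function has the wrong sign is the exception, which contains no sample point. A young patch has $T\ge m^{0.9}$, so the contribution to the squared norm is at most $CM_i^2k^{-3}\le CM_i^2\bar k^{-2.7}$.

Let $h$ be the sum of all the corrections. It depends only on $S'$, and $f+h$ fits $S'$ and is correct throughout $V$. Moreover,
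$$\|h\|^2\le C\bar k^{-2}\big(F(S')+m^{1-\alpha}\ln m\big).$$
Lemma A.3 gives
$$F(S)-F(S')\le2m^{-10}+C\bar k^{-1}\big(F(S')+m^{1-\alpha}\ln m\big).$$
By $F(S')\le F(S)$ and (9), the right-hand side has mean at most $Cm^{1-\alpha}\ln m$. Lemma A.2, applied given $(I,S')$, bounds the expected error on $V$ by $Cm^{-\alpha}\ln m$. The excluded events add $O(m^{-10})$. Together with Step 4, this proves Theorem 4.1. ∎

**Proof of Corollary 4.2.** Let $\mathcal D$ be as above. Build $\mathcal D'$ with exponent $\alpha'=\alpha-\alpha^3/(42d)$, keeping only the heavy clusters. Each patch now has a bounded number of clusters, so Step 1 gives $B'_m\le Cm^{-\alpha'}\ln m$. Step 3 uses only heavy clusters and gives $\epsilon'_m\ge cm^{-\alpha'}$. Comparing with Theorem 4.1 proves both limits. ∎
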